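# Exact Targets in the Approximation of Time Optimal Boundary Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the heat equation on the cube $(0,1)^d$ with Dirichlet control on a union of faces, and multilinear finite element schemes on uniform grids. The mass matrix has a weight $\alpha$, where $\alpha=1/6$ is the consistent and $\alpha=0$ the lumped choice. Suppose that $1/12<\alpha<1/4$ and that the stiffness matrix is the $(2d+1)$-point Laplacian. Then, on fine grids, the projection of every state reachable by an $L^r$ control, $2\le r\le\infty$, is reached exactly, in the same time and with uniformly bounded controls. For point targets reachable by a time-continuous control, the minimum times converge for all but countably many control bounds. So do the optimal controls when the limit is finite. If $\alpha<1/12$, or if $d\ge2$ and the stiffness matrix is exact, there are reachable targets whose discrete cost is exponentially large on infinitely many grids.

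## 1. INTRODUCTION

Let $\Omega=(0,1)^d$, $d\ge1$, let $\Gamma_0$ be a nonempty union of faces of $\Omega$, and put $E=L^2(\Omega)$, $V=L^2(\Gamma_0)$. The heat equation with Dirichlet data $f$ on $\Gamma_0$ and zero data elsewhere defines a control system (C),

$$u(t)=S(t)u^0+L_tf,\qquad L_tf=-\int_0^tAS(t-\tau)Df(\tau)\,d\tau .\tag{1.1}$$

Here $A$ is the Dirichlet Laplacian, $S(t)=e^{tA}$, and $D$ is the harmonic extension. Given $u^0\in E$, a target $u^1\ne u^0$ and a bound $m>0$, the minimum time $t^*(m)\in[0,\infty]$ is the infimum of all $t$ for which some $f$ satisfies

$$S(t)u^0+L_tf=u^1,\qquad \|f(\tau)\|_V\le m\ \text{ a.e.}\tag{1.2}$$

To approximate (C), let $h=1/n$ and let $F_n$ be the space of continuous piecewise multilinear functions on the uniform grid of width $h$. Put $E_n=F_n\cap H_0^1(\Omega)$. Let $V_n\subset V$ consist of the traces that vanish on the relative boundary of each face, with $V_n=V$ if $d=1$. The interior nodes are $hj$, $j\in J=\{1,\dots,n-1\}^d$, and $\Delta_i$ is the undivided second difference in direction $i$. For $\alpha,\beta\in[0,1/4)$ set

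$$\mathcal M(\delta_1,\dots,\delta_d)=\prod_i(1+\alpha\delta_i),\qquad \mathcal A(\delta_1,\dots,\delta_d)=\sum_i\delta_i\prod_{l\ne i}(1+\beta\delta_l).$$

For $U\in F_n$ and $v\in E_n$ define

$$(U,v)_n=h^d\sum_{j\in J}v_j\,(\mathcal M(\Delta_1,\dots,\Delta_d)U)_j,\qquad a_n(U,v)=-h^{d-2}\sum_{j\in J}v_j\,(\mathcal A(\Delta_1,\dots,\Delta_d)U)_j .$$

The parameter value $1/6$ gives the exact integrals of $Uv$ and $\nabla U\cdot\nabla v$, and the value $0$ gives the trapezoidal rule. For $d=1$, $\beta$ plays no role. The approximating system $(C_n)$ is

$$\frac d{dt}(U,v)_n+a_n(U,v)=0\quad(v\in E_n),\tag{1.3}$$

where $U(t)\in F_n$ has boundary values $f_n(t)\in V_n$ on $\Gamma_0$ and zero elsewhere. Its state is $u_n=\Pi_nU$. The maps $\Pi_n:F_n\to E_n$ and $R_n:H^{-1}(\Omega)\to E_n$ are defined by

$$(\Pi_nU,v)_n=(U,v)_n,\qquad (R_nu,v)_n=\langle u,v\rangle\qquad(v\in E_n).$$

For $\alpha=1/6$ both are the $L^2$ projection. We write $u_n(t)=S_n(t)u_n(0)+L_{t,n}f_n$ and define $t_n^*(m)$ by means of

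$$S_n(t)R_nu^0+L_{t,n}f_n=R_nu^1,\qquad \|f_n(\tau)\|_V\le m\ \text{ a.e.}\tag{1.4}$$

The choice $\alpha=\beta=1/6$ is the conforming Galerkin method of Hoppe [12; Section 5], and $\alpha=\beta=0$ is the usual difference scheme.

Approximations of time optimal problems with a ball as target have been studied in [3], [12], [13], [15]. In [12] the systems $(C_n)$ are assumed to be asymptotically uniformly exactly controllable. For the heat equation this cannot hold in the norm of $E$ (see the remark after Lemma 2.2). Following the point of view of [7], one may ask instead whether it holds on the reachable space of (C), and whether the ball can then be dispensed with.

For $d=1$ and $L^2$ controls at both ends, the reachable space is the Bergman space of the square with diagonal $(0,1)$. This is due to Hartmann and Orsoni [11], after [6], [10], [18]; see also [9]. On the discrete side, uniform null controllability of the one-dimensional difference scheme was proved in [16]. More general schemes can be controlled up to a small remainder [4], [14], [17]. Convergent difference controls between certain smooth states are constructed by flatness in [5], for $d=1$. Minimum times for the exact target $0$ are treated under homogenization in [2]. We know of no discretization result that covers the whole reachable space, even for $d=1$.

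Our positive results hold under the condition

$$1/12<\alpha<1/4,\qquad\text{and }\ \beta=0\ \text{ if } d\ge2.\tag{H}$$

Under (H), every transition of (C) by an $L^r$ control, $2\le r\le\infty$, is reproduced exactly by $(C_n)$ for large $n$, with uniformly bounded controls (Theorem 3.4). No description of the reachable space is needed. If $u^1$ can be reached by a time-continuous control, then $t_n^*(m)\to t^*(m)$ for all but countably many $m$. There is at most one exceptional $m$ if $u^0=0$ or if $u^1$ is a steady state (Theorem 4.4).

If $\alpha<1/12$, or if $d\ge2$ and $\beta>1/12$, both the uniform bound and the convergence of minimum times fail (Theorem 5.1). Thus for $d\ge2$ exactly one of the four combinations of exact and trapezoidal integration preserves the reachable space, and it is not the Galerkin method. We leave the remaining parameter values undecided, in particular $\alpha=1/12$, $\beta=0$.

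The main construction replaces each exponential solution of (C) by the discrete solution with the same spatial profile. This changes its time frequency, much as in Bochner's subordination. The resulting kernel is estimated in the manner of Thomée's maximum norm stability theory [21].

## 2. PRELIMINARIES ON THE INPUT MAPS

By symmetry we may assume that $\Gamma_1=\{x_1=0\}$ belongs to $\Gamma_0$. We write $x=(x_1,x')$ and $k=(k_1,k')$, and $\|\cdot\|_r$ denotes the norm of $V$-valued $L^r$ functions of time. Constants $c,C>0$ do not depend on $n$. Spaces are complexified when necessary.

Let $e_k=\prod_i\sqrt2\sin(\pi k_ix_i)$ and $\lambda_k=\pi^2|k|^2$, $k\in\mathbb N^d$. The sine basis of $L^2(\Gamma_1)$ is $(e_{k'})$, with $e_{k'}=1$ if $d=1$. Put $b_k=-\partial_\nu e_k|_{\Gamma_0}$, so that $b_k=\sqrt2\pi k_1e_{k'}$ on $\Gamma_1$.

It is convenient to reverse time. If $g(s)=f(t-s)$ on $(0,t)$ and $g=0$ on $(t,\infty)$, then $L_tf=Lg$, where

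$$Lg=-\int_0^\infty AS(s)Dg(s)\,ds,\qquad \langle Lg,e_k\rangle=\int_0^\infty e^{-\lambda_ks}(g(s),b_k)_V\,ds.\tag{2.1}$$

Summing over the normal index on each face shows that $AS(s)D$ has norm $O(s^{-3/4}e^{-s})$ into $E$ and $O(s^{-1/4}e^{-s})$ into $H^{-1}(\Omega)$ (cf. [22]). Hence $L$ is bounded from $L^\infty$ to $E$, and from $L^r$ to $H^{-1}(\Omega)$ for $2\le r\le\infty$.

Let $\mathcal C_t$ be the space of continuous functions $[0,\infty)\to V$ with compact support in $[0,t)$. The first lemma is a form of the classical null controllability of (C).

**Lemma 2.1.** *Let $\gamma,t>0$ and suppose that $|\langle y,e_k\rangle|\le Ye^{-\gamma\lambda_k}$ for all $k$. Then $y=Lg$ for a continuous $g$ supported in $[0,t/2]$, with $g(0)=0$ and $\|g\|_\infty\le C(\gamma,t)Y$.*

*This applies to $y=S(\gamma)z$ with $Y=\|z\|_E$. It also applies to $y=Lw$, if $w$ vanishes on $(0,2\gamma)$, with $Y=C(\gamma)\|w\|_r$ for any $1\le r\le\infty$.*

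Proof. Let $4\varepsilon=\min(\gamma,t)$. By [8], the functions $e^{-\pi^2j^2s}$, $j\ge1$, have a biorthogonal sequence in $L^2(0,\varepsilon)$ with norms at most $Ce^{\varepsilon\pi^2j^2}$. Convolve this sequence with a continuous probability density supported in $(0,\varepsilon)$, and renormalize. We obtain a continuous biorthogonal sequence $(\theta_j)$, supported in $(0,2\varepsilon)$, with $|\theta_j|\le Ce^{2\varepsilon\pi^2j^2}$. By (2.1), the control

$$g_k(s)=(\sqrt2\pi k_1)^{-1}e^{\pi^2|k'|^2s}\,\theta_{k_1}(s)\,e_{k'}$$

on $\Gamma_1$ satisfies $Lg_k=e_k$ and $\|g_k\|_\infty\le Ce^{2\varepsilon\lambda_k}$. Take $g=\sum_k\langle y,e_k\rangle g_k$. The last assertion follows from (2.1) and $\|b_k\|_V\le C\lambda_k^{1/2}$. #

We turn to $(C_n)$. Define $A_n$ on $E_n$ by $(A_nu,v)_n=-a_n(u,v)$. For $f\in V_n$, let $\tilde f\in F_n$ be its extension by zero at all other nodes. Then (1.3) reads $u_n'=A_nu_n+B_nf_n$, where

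$$(B_nf,v)_n=-(\tilde f,A_nv)_n-a_n(\tilde f,v),\qquad \|B_n\|\le Ch^{-2}.\tag{2.2}$$

We put $L_ng=\int_0^\infty S_n(s)B_ng(s)\,ds$, the counterpart of (2.1).

Let $I_n$ denote nodal interpolation, and set

$$\mu(\xi)=2-2\cos\xi,\qquad \delta(Q)=2\cosh\sqrt Q-2,\qquad \psi(Q)=\frac{\delta(Q)}{Q\,(1+\alpha\delta(Q))}.$$

For $k\in J$ put $\xi_i=\pi hk_i$ and $\mu_i=\mu(\xi_i)$. The functions $I_ne_k$ form a basis of $E_n$, orthogonal for both inner products, and their norms are bounded above and below. They satisfy

$$A_nI_ne_k=-\lambda_{k,n}I_ne_k,\qquad \lambda_{k,n}=-h^{-2}\frac{\mathcal A}{\mathcal M}(-\mu_1,\dots,-\mu_d)>0,\qquad R_ne_k=\prod_i\psi(-\xi_i^2)\,I_ne_k .\tag{2.3}$$

The last product lies between two positive constants. For fixed $k$ it tends to $1$, and $\lambda_{k,n}\to\lambda_k$.

Let $R_n^V:V\to V_n$ be the $(d-1)$-dimensional analogue of $R_n$ on each face. These operators are uniformly bounded, and $R_n^Ve_{k'}=\prod_{i\ge2}\psi(-\xi_i^2)I_ne_{k'}$ for all $k'\in\mathbb N^{d-1}$.

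**Lemma 2.2.** *Let $t_n\to t$, $u^0\in E$, $u^1\in H^{-1}(\Omega)$, and suppose that $S_n(t_n)R_nu^0+L_{t_n,n}f_n=R_nu^1$ along a subsequence. If the $f_n$, extended by zero, converge weakly in $L^2$ to $f$, then $S(t)u^0+L_tf=u^1$.*

Proof. Fix $k$. For $f\in V_n$ supported in $\Gamma_1$, (2.2) shows that $(B_nf,I_ne_k)_n$ equals $\sqrt2h^{-1}\sin(\pi k_1h)(f,I_ne_{k'})_V$ times a factor that tends to $1$ and is independent of $f$. The other faces are analogous. Hence $(B_nf,I_ne_k)_n=(f,b_{k,n})_V$ with $b_{k,n}\to b_k$ in $V$, and

$$\langle u^1,I_ne_k\rangle=e^{-\lambda_{k,n}t_n}\langle u^0,I_ne_k\rangle+\int_0^{t_n}e^{-\lambda_{k,n}(t_n-\tau)}(f_n(\tau),b_{k,n})_V\,d\tau .$$

Since $I_ne_k\to e_k$ in $H^1_0(\Omega)$, we may pass to the limit. #

**Remark.** Uniform exact controllability in the norm of $E$ would therefore make every $u^1\in E$ reachable. This contradicts interior regularity.

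We next compare exponential solutions. For $\xi=(\xi_2,\dots,\xi_d)\in\mathbb R^{d-1}$ and $\operatorname{Re}q\ge0$ we shall always write

$$Q=|\xi|^2+q=\kappa^2,\quad \operatorname{Re}\kappa\ge|\operatorname{Im}\kappa|,\qquad \delta=\delta(Q),\qquad p=\frac{\mathcal A}{\mathcal M}(\delta,-\mu_2,\dots,-\mu_d).\tag{2.4}$$

**Lemma 2.3.** *Let $\xi=\pi hk'$, $Q\ne0$, and let $g(s)=e^{-qs/h^2}e_{k'}$ on $\Gamma_1$. With $\varphi_j$ the nodal basis of $E_n$,*

$$h^{-d}\langle Lg,\varphi_j\rangle=\frac\delta Q\,\prod_{i\ge2}\frac{\mu_i}{\xi_i^2}\cdot\frac{\sinh\kappa(n-j_1)}{\sinh\kappa n}\,e_{k'}(hj').\tag{2.5}$$

*If $1+\alpha\delta\neq0$ and $\operatorname{Re}p\ge0$, then*

$$R_nLg=L_n\big(\psi(Q)\,e^{-ps/h^2}R_n^Ve_{k'}\big).\tag{2.6}$$

Proof. The function $u=Lg$ solves $\Delta u=h^{-2}qu$ with data $e_{k'}$ on $\Gamma_1$ and zero elsewhere. Thus

$$u(x)=\frac{\sinh(\kappa n(1-x_1))}{\sinh\kappa n}\,e_{k'}(x').$$

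Integrating exponentials against hat functions gives (2.5).

At interior nodes, $U=I_nu$ satisfies $\Delta_1U=\delta U$ and $\Delta_iU=-\mu_iU$ for $i\ge2$. Therefore $e^{pt/h^2}U$ is a bounded solution of (1.3) for $t\le0$. Since $A_n$ is negative definite,

$$\Pi_nU=L_n(e^{-ps/h^2}I_ne_{k'}).$$

Comparing (2.5) with $(U,\varphi_j)_n$ gives $R_nu=\psi(Q)\prod_{i\ge2}\psi(-\xi_i^2)\,\Pi_nU$, and (2.6) follows. #

Everything will depend on the sign of $\operatorname{Re}p$. Taylor expansion gives

$$p=q+(\beta-\alpha)q^2+\big(\tfrac1{12}-\beta\big)\Big(Q^2+\sum_{i\ge2}\xi_i^4\Big)+O(|Q|^3).$$

For $q=i\tau$ this yields

$$\operatorname{Re}p=\big(\alpha-\tfrac1{12}\big)\tau^2+\big(\tfrac1{12}-\beta\big)\Big(|\xi|^4+\sum_{i\ge2}\xi_i^4\Big)+O(|Q|^3).\tag{2.7}$$

## 3. FACTORIZATION OF INPUT MAPS AND EXACT REACHABILITY

In this section and the next we assume (H). Then

$$p=\omega\,\frac{\delta-\bar\mu}{1+\alpha\delta},\qquad \bar\mu=\sum_{i\ge2}\mu_i\le\min(|\xi|^2,4d),\qquad \omega=\prod_{i\ge2}(1-\alpha\mu_i)^{-1}\in[1,C].\tag{3.1}$$

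We first show that the positive sign in (2.7) persists at all frequencies.

**Lemma 3.1.** *Let $c_0=\min(\alpha-\frac1{12},\frac1{24})$. For all $\xi$ and all $q$ with $\operatorname{Re}q\ge0$,*

$$|\delta|\ge|Q|,\qquad |1+\alpha\delta|\ge c\,(1+|\delta|),\qquad \operatorname{Re}p\ge\frac{\operatorname{Re}q+c_0|\delta|^2}{(1+|\delta|)^2}.\tag{3.2}$$

Proof. Let $\Phi$ be the inverse of $\delta:[-\pi^2,\infty)\to[-4,\infty)$. The power series of $\arcsin^2$ and analytic continuation give

$$\Phi(x)=\int_0^1\frac{\log(1+xw)}{w}\,dt,\qquad w=t(1-t).$$

Consequently

$$x-\Phi(x)=x^2\int_0^1\!\!\int_0^1\frac{wv}{1+xwv}\,dv\,dt .$$

The measure $wv\,dv\,dt$ has mass $1/12$, and the integral of $wv$ against it is $1/90$. By Jensen's inequality,

$$x-\Phi(x)\ge\frac{x^2}{12+\frac85x},\qquad x\ge-4.\tag{3.3}$$

Write $\kappa=\kappa_1+i\kappa_2$, and put

$$\nu=\operatorname{Re}Q=\kappa_1^2-\kappa_2^2,\qquad X=2\cosh\kappa_1-2,\qquad Y=2-2\cos\kappa_2,\qquad Z=X-Y.$$

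Then $|\delta|=X+Y$ and $\operatorname{Re}\delta=Z-XY/2$. Since $X\ge\kappa_1^2+\kappa_1^4/12$, $Y\ge\kappa_2^2-\kappa_2^4/12$ and $\kappa_1\ge|\kappa_2|$, we have $|\delta|\ge|Q|$.

Apply (3.3) to $X$ and to $-Y$, noting that $\Phi(X)=\kappa_1^2$ and $\Phi(-Y)\ge-\kappa_2^2$. With the Cauchy–Schwarz inequality we get

$$Z-\nu\ge\frac{X^2}{12+\frac85X}+\frac{Y^2}{12-\frac85Y}\ge\frac{|\delta|^2}{24+\frac85Z}.$$

In particular $Z\ge\nu\ge0$. As $\alpha>1/12$, it follows that $(Z-\nu)(1+\alpha Z)\ge|\delta|^2/24$. Direct expansion gives

$$\operatorname{Re}\big[(\delta-\bar\mu)\overline{(1+\alpha\delta)}\big]=(Z-\bar\mu)(1+\alpha Z)+4XY\big(\alpha-\tfrac18+\tfrac18\alpha\bar\mu\big).$$

Because $\nu-\bar\mu\ge\operatorname{Re}q$ and $0\le4XY\le|\delta|^2$, the right side is at least $\operatorname{Re}q+c_0|\delta|^2$.

Now $|\delta-\bar\mu|\le2|\delta|$, so $|1+\alpha\delta|\ge c_0|\delta|/2$. Together with $|1+\alpha\delta|\ge1-\alpha|\delta|$ this proves the second inequality in (3.2). The third follows from (3.1). #

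For fixed $s\ge0$ and $\xi$, the function $\psi(Q)e^{-sp}$ is therefore holomorphic in $\operatorname{Re}q>0$ and bounded by $C/(1+|Q|)$. By the Paley–Wiener theorem there is a real function $K(s,\cdot\,;\xi)\in L^2(0,\infty)$ with

$$\psi(Q)e^{-sp}=\int_0^\infty K(s,\sigma;\xi)\,e^{-q\sigma}\,d\sigma .\tag{3.4}$$

**Lemma 3.2.** *Uniformly in $\xi$,*

$$|K(s,\sigma;\xi)|\le C\,\frac{(1+s)^{1/2}}{1+s+(\sigma-s)^2}.\tag{3.5}$$

*Moreover, for $\varepsilon>0$ and $\eta=c_0\varepsilon^2$,*

$$\|e^{-\eta\sigma}K(s,\sigma;\xi)\|_{L^2(d\sigma)}\le C\exp\big(-\eta s/(1+\varepsilon)^2\big).\tag{3.6}$$

Proof. Put $p_\infty=\omega/\alpha$. The function $e^{-sp_\infty}/(\alpha(1+Q))$ is the Laplace transform of $\alpha^{-1}e^{-sp_\infty-(1+|\xi|^2)\sigma}$, which satisfies (3.5). The remaining part of $K$ is

$$\frac1{2\pi}\int H(\tau)e^{i(\sigma-s)\tau}d\tau,\qquad H(\tau)=e^{is\tau}\Big[\psi(Q)e^{-sp}-\frac{e^{-sp_\infty}}{\alpha(1+Q)}\Big]_{q=i\tau}.$$

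By two integrations by parts, (3.5) will follow from

$$\|H\|_{L^1}\le C(1+s)^{-1/2},\qquad \|H''\|_{L^1}\le C(1+s)^{1/2}.\tag{3.7}$$

Consider first the region $|Q|\ge1$. By (3.2), $\operatorname{Re}p\ge c$ and $|1+\alpha\delta|\ge ce^{\operatorname{Re}\kappa}$. Hence $(1+\alpha\delta)^{-1}$ and its first two derivatives are $O(e^{-\operatorname{Re}\kappa})$, which is $O(|Q|^{-2})$. We have

$$p_\infty-p=\frac{\omega(\alpha^{-1}+\bar\mu)}{1+\alpha\delta},\qquad \psi(Q)=\frac1{\alpha Q}\Big(1-\frac1{1+\alpha\delta}\Big).$$

It follows that $H$, $H'$ and $H''$ are $O(e^{-cs}\min(1,\tau^{-2}))$ in this region.

In the region $|Q|\le1$ we have $|\xi|^2\le|Q|$. Therefore

$$\partial_qp=1+O(|Q|),\qquad \partial_q^2p=O(1),\qquad \operatorname{Re}p\ge c|Q|^2 .$$

Thus $\psi(Q)e^{s(i\tau-p)}$ is $O(e^{-cs\tau^2})$, and its second derivative is bounded by

$$C(1+s+s^2|Q|^2)e^{-cs|Q|^2}\le C(1+s)e^{-cs\tau^2/2}.$$

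The subtracted term contributes $O(e^{-s})$. Integration over $|\tau|\le1$ gives (3.7).

Finally, let $\operatorname{Re}q=\eta$. Distinguishing $|\delta|\le\varepsilon$ from $|\delta|\ge\varepsilon$ in (3.2), we obtain $\operatorname{Re}p\ge\eta/(1+\varepsilon)^2$. Plancherel's theorem yields (3.6). #

For a control $g=\sum_{k'}g_{k'}e_{k'}$ on $\Gamma_1$ we now define

$$(\Theta_ng)(s)=R_n^V\sum_{k'}e_{k'}\int_0^\infty K(s/h^2,\sigma;\pi hk')\,g_{k'}(h^2\sigma)\,d\sigma .\tag{3.8}$$

We use the corresponding formula on every other face of $\Gamma_0$.

**Theorem 3.3.** *Under (H) the following statements hold.*

*(i) The operators $\Theta_n:L^r(0,\infty;V)\to L^r(0,\infty;V_n)$ are bounded uniformly in $n$ and $1\le r\le\infty$.*

*(ii) $R_nL=L_n\Theta_n$ on $L^2(0,\infty;V)$.*

*(iii) $\|\Theta_ng-g\|_r\to0$ for $g\in L^r$, $r<\infty$. The same holds for $r=\infty$ if $g$ is continuous on $[0,\infty)$ and vanishes at infinity.*

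Proof. The multiplier $K(s,\sigma;\pi hk')$ is diagonal in an orthonormal basis, so its operator norm is bounded by the right side of (3.5). The integral of this bound over $\sigma$ is bounded. So is its integral over $s$. Indeed, where $(1+s)/(1+\sigma)\in[\frac12,2]$ we may replace $1+s$ by $1+\sigma$, and elsewhere the bound is $O((1+s)^{-3/2})$. Schur's test gives (i).

Let $g=e^{-\lambda s}e_{k'}$ with $\lambda>0$, and put $q=\lambda h^2$. By (3.4),

$$\Theta_ng=\psi(Q)e^{-ps/h^2}R_n^Ve_{k'}.$$

For this $g$, (ii) is (2.6). Assertion (iii) holds because $\psi(Q)\to1$, $p/h^2\to\lambda$ and $R_n^Ve_{k'}\to e_{k'}$. Such functions, taken on all faces, span a dense subspace of each of the spaces concerned. By (i), both assertions extend by continuity. #

The control $\Theta_ng$ acts over an infinite time interval. We remove its tail to obtain the main result.

**Theorem 3.4.** *Assume (H). For every $t>0$ there exist $C$ and $n_0$ with the following properties. Let $2\le r\le\infty$, $u^0\in E$, $f\in L^r(0,t;V)$ and $u^1=S(t)u^0+L_tf$.*

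*(i) For $n\ge n_0$ there is $f_n\in L^r(0,t;V_n)$ such that*

$$S_n(t)R_nu^0+L_{t,n}f_n=R_nu^1\tag{3.9}$$

*and $\|f_n\|_r\le C(\|f\|_r+\|u^0\|_E)$.*

*(ii) If $r<\infty$, there are solutions of (3.9) with $\|f_n-f\|_r\to0$. The same holds for $r=\infty$ if $f$ is continuous on $[0,t]$ and vanishes near $0$.*

Proof. We work in reversed time and write $\chi$ for the indicator function of $[0,t]$.

*Step 1: the tail.* Let $g$ be supported in $[0,t']$, $t'<t$. Choose $\varepsilon$ with $(1+\varepsilon)^2t'<t$. Applying (3.6) to each mode in (3.8) gives

$$\|(\Theta_ng)(s)\|_V\le Ch^{-1}\exp\Big(\frac\eta{h^2}\Big(t'-\frac s{(1+\varepsilon)^2}\Big)\Big)\|g\|_2 .$$

By (2.2) and Theorem 3.3(ii), there is $c(t')>0$ such that

$$\|(1-\chi)\Theta_ng\|_r+\|R_nLg-L_n(\chi\Theta_ng)\|_E\le Ce^{-c(t')/h^2}\|g\|_2 .\tag{3.10}$$

*Step 2: a crude cost bound.* Let $0<\varepsilon<c(t/2)$. We claim that, for large $n$, every $z\in E_n$ equals $L_nw$ for some $w$ supported in $[0,t]$ with

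$$\|w\|_\infty\le C_\varepsilon e^{\varepsilon/h^2}\|z\|_E .\tag{3.11}$$

By (2.3), $z=R_ny$ with $y=\sum_{k\in J}y_ke_k$ and $|y_k|\le C\|z\|_E$. On $J$ we have $\lambda_k\le d\pi^2h^{-2}$. Lemma 2.1 with $\gamma=\varepsilon/(d\pi^2)$ thus gives $y=Lg$, where $g$ is supported in $[0,t/2]$ and obeys the bound (3.11). By (3.10), the control $\chi\Theta_ng$ reaches $z$ up to an error of at most $\|z\|_E/2$ when $n$ is large. Repeating the construction for the error and summing proves the claim.

*Step 3: the case $u^0=0$.* Let $g$ be supported in $[0,t']$. Remove the error in (3.10) by Step 2, taking also $\varepsilon\le c(t')/2$. For large $n$ we obtain $g_n$, supported in $[0,t]$, with

$$L_ng_n=R_nLg,\qquad \|g_n-\Theta_ng\|_r\le Ce^{-c(t')/(2h^2)}\|g\|_r .\tag{3.12}$$

If $g$ is only supported in $[0,t]$, Lemma 2.1 replaces its part on $[t/2,t]$ by a control on $[0,t/2]$ of norm at most $C\|g\|_r$, without changing $Lg$. Now (3.12) and Theorem 3.3(i) prove (i).

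For $g$ supported in some $[0,t']$, $t'<t$, assertion (ii) follows from (3.12) and Theorem 3.3(iii). This covers $r=\infty$. If $r<\infty$, split $g$ at $t'$ and apply (i) to the part on $[t',t]$, whose norm tends to zero as $t'\uparrow t$. Hence the distance from $f$ to the solution set of (3.9) tends to zero.

*Step 4: the initial state.* Write $R_nu^0=\sum_{k\in J}w_{k,n}R_ne_k$, where $w_{k,n}=\langle u^0,I_ne_k\rangle/\langle e_k,I_ne_k\rangle$. These coefficients are bounded by $C\|u^0\|_E$ and tend to $\langle u^0,e_k\rangle$. We have

$$S_n(t)R_nu^0=R_ny_n,\qquad y_n=\sum_{k\in J}e^{-\lambda_{k,n}t}w_{k,n}e_k .$$

Under (H), $\lambda_{k,n}\ge h^{-2}\sum_i\mu_i\ge\lambda_k/3$. Therefore

$$Y_n=\sup_ke^{t\lambda_k/4}\,|\langle y_n-S(t)u^0,e_k\rangle|$$

satisfies $Y_n\le C\|u^0\|_E$ and $Y_n\to0$. By Lemma 2.1 and Step 3, the state $S_n(t)R_nu^0-R_nS(t)u^0$ is reached from zero in time $t$ by a control of $L^\infty$ norm at most $CY_n$. Subtracting this control from that of Step 3 completes the proof. #

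## 4. CONVERGENCE OF MINIMUM NORMS, MINIMUM TIMES AND OPTIMAL CONTROLS

Fix $u^0\in E$ and $u^1\in H^{-1}(\Omega)$. Let $N^r(t)$ be the infimum of $\|f\|_r$ over all solutions of $S(t)u^0+L_tf=u^1$. Let $N_n^r(t)$ be the corresponding infimum for (3.9). By weak or weak* compactness, these infima and the minimum times are attained when they are finite. Lemma 2.2 gives

$$N^r(t)\le\liminf N_n^r(t),\qquad t^*(m)\le\liminf t_n^*(m).\tag{4.1}$$

**Theorem 4.1.** *Assume (H), and let $t>0$ and $2\le r\le\infty$.*

*(i) The state $u^1$ is reachable from $u^0$ in time $t$ by an $L^r$ control if and only if $\limsup N_n^r(t)<\infty$.*

*(ii) If $r<\infty$, then $N_n^r(t)\to N^r(t)$. If the limit is finite, the controls of minimum norm converge strongly in $L^r$.*

Proof. The statements on the norms follow from (4.1) and Theorem 3.4. For $r<\infty$ the space $L^r(0,t;V)$ is uniformly convex, so the minimizers are unique. They converge weakly by Lemma 2.2, and strongly because their norms converge. #

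For minimum times we need the exact limit of $N_n^\infty(t)$. We call $u^1$ *regular* if $u^1=Lg$ for a bounded $g$ that is continuous near $s=0$, and we call $v=g(0)$ its boundary value. Cut $g$ off continuously and apply Lemma 2.1 to the remainder and to $S(t)u^0$. For every $t>0$ this gives

$$u^1-S(t)u^0=Lg^0,\qquad g^0\in\mathcal C_t,\qquad g^0(0)=v.\tag{4.2}$$

The regular targets are thus precisely the states reachable from rest by a time-continuous control, of arbitrary size. They include all steady states $Dv$. No continuity is required of the optimal control.

**Lemma 4.2.** *The boundary value $v$ of a regular target is uniquely determined, and $\|v\|_V\le N^\infty(t)$ for every $t>0$.*

Proof. Let $w\in L^\infty(0,\infty;V)$ satisfy $Lw=0$, and put $\zeta_j(s)=\pi^2j^2e^{-\pi^2j^2s}$. We claim that $\int\zeta_jw\,ds\to0$ weakly in $V$.

Fix $k'$. Let $w^0$ and $w^1$ be the coefficients of $e_{k'}$ in $w$ on the faces $x_1=0$ and $x_1=1$, taken to be zero on an uncontrolled face. Multiply (2.1) for $k=(j,k')$ by $\pi j/\sqrt2$. The other faces contribute $O(1/j)$, so

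$$\int_0^\infty\zeta_j\,\big(w^0-(-1)^jw^1\big)\,ds\to0 .$$

Since $\|\zeta_{j+1}-\zeta_j\|_{L^1}\to0$, adding and subtracting consecutive relations separates $w^0$ and $w^1$. The same argument applies in each coordinate direction. As the integrals $\int\zeta_jw\,ds$ are bounded in $V$, the claim follows.

Now let $g$ be any bounded control with $Lg=Lg^0$, and take $w=g-g^0$. Then $v$ is the weak limit of the averages $\int\zeta_jg\,ds$, which proves both assertions. #

**Theorem 4.3.** *Assume (H). If $u^1$ is regular, then $N_n^\infty(t)\to N^\infty(t)$ for every $t>0$.*

Proof. Let $g^*$ be a control of minimum norm $N=N^\infty(t)$, in reversed time. Let $\phi_\varepsilon$ be a continuous probability density supported in $(0,\varepsilon)$. Extend all functions by zero to $s<0$ and set

$$g^\varepsilon=g^0+\phi_\varepsilon*(g^*-g^0).$$

This function is continuous on $[0,\infty)$. We have $Lg^\varepsilon=Lg^0$, because $L(\phi_\varepsilon*w)=\int\phi_\varepsilon(s)S(s)Lw\,ds$.

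Put $\vartheta(s)=\int_0^s\phi_\varepsilon$. Uniformly in $s\ge0$, as $\varepsilon\to0$,

$$(g^0-\phi_\varepsilon*g^0)(s)=(1-\vartheta(s))v+o(1),\qquad \|(\phi_\varepsilon*g^*)(s)\|_V\le\vartheta(s)N .$$

By Lemma 4.2, $\|g^\varepsilon\|_\infty\le N+o(1)$.

The support of $g^\varepsilon$ lies in $[0,t+\varepsilon]$. Cut it off continuously between $t-2\varepsilon$ and $t-\varepsilon$. The part removed has $L^1$ norm $O(\varepsilon)$ and vanishes on $(0,t/2)$. Lemma 2.1 replaces it by an element of $\mathcal C_t$ of supremum norm $O(\varepsilon)$.

Thus $N$ is also the infimum over controls in $\mathcal C_t$. Theorem 3.4(ii) gives $\limsup N_n^\infty(t)\le N$, and (4.1) gives the reverse inequality. #

**Theorem 4.4.** *Assume (H), and let $u^1\ne u^0$ be regular with boundary value $v$.*

*(i) For every $m>0$,*

$$t^*(m)\le\liminf t_n^*(m)\le\limsup t_n^*(m)\le\lim_{m'\uparrow m}t^*(m').$$

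*In particular, $t_n^*(m)\to t^*(m)$ for all but countably many $m$.*

*(ii) If $u^0=0$, or if $u^1=Dv$, then $t_n^*(m)\to t^*(m)$ for every $m\ne\|v\|_V$.*

*(iii) Suppose that $t_n^*(m)\to t^*(m)<\infty$. Then (1.2) has a unique optimal control $f^*$. Any optimal controls $f_n^*$ of (1.4) converge to it in $L^r(0,\infty;V)$ for all $1\le r<\infty$, after extension by zero.*

Proof. (i) If $N^\infty(t)<m$, Theorem 4.3 gives $t_n^*(m)\le t$ for large $n$. The infimum of such $t$ is $\lim_{m'\uparrow m}t^*(m')$. The lower bound is (4.1). Finally, the monotone function $t^*$ has at most countably many discontinuities.

(ii) For $m<\|v\|_V$ we have $t^*(m)=\infty$ by Lemma 4.2, and (4.1) applies. Let $m>\|v\|_V$. It suffices to show that $N^\infty(t)\le m$ implies $N^\infty(t')<m$ for all $t'>t$. Let $f$ satisfy (1.2).

Suppose that $u^1=Dv$. The control $(1-\varepsilon)f+\varepsilon v$ leads at time $t$ to $u^1+\varepsilon S(t)(u^0-u^1)$. By Lemma 2.1, a control $v+O(\varepsilon)$ on $(t,t')$ then leads to $u^1$. For small $\varepsilon$ the combined control has norm less than $m$.

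Suppose that $u^0=0$, and let $g$ be the reversal of $f$. Choose $\gamma\in(0,t)$ and $m'<m$ such that $\|g^0(s)\|_V\le m'$ on $[0,\gamma]$. The coefficients of $y=L(1_{(\gamma,\infty)}g^0)$ are $O(e^{-\gamma\lambda_k/2})$. Write $y=y'+y''$, where $y'$ is a finite section of the eigenfunction expansion.

If the section is long enough, Lemma 2.1 with exponent $\gamma/4$ gives $y''=Lg''$, where $g''$ is supported in $[0,t]$ and $\|g''\|_\infty<m-m'$. The same lemma, applied to the finite sum $S(t)^{-1}y'$ and followed by a shift, gives $y'=Lg'$ with $g'$ bounded and supported in $[t,t']$. Hence

$$g^1=1_{[0,\gamma]}g^0+g'+g''$$

reaches $u^1$ and has supremum norm less than $m$ on $[0,t]$. Since $g$ vanishes on $(t,t')$, the control $(1-\varepsilon)g+\varepsilon g^1$ has norm less than $m$ for small $\varepsilon$.

(iii) We use the argument of Mizel and Seidman [20] and the following known fact ([20] for $d=1$; [19] or [1] for $d\ge2$). If $\mathcal T\subset(0,t)$ has positive measure, every $z\in E$ can be steered to zero at time $t$ by a control supported in $\Gamma_0\times\mathcal T$ of norm $\|f\|_\infty\le C(\mathcal T,t)\|z\|_E$.

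Let $f^*$ be optimal, with trajectory $u^*$. Suppose that $\|f^*\|_V\le m'<m$ on a set $\mathcal T\subset(\gamma,t^*)$ of positive measure, where $\gamma>0$. Start at time $\varepsilon<\gamma$ from $u^0$ instead of $u^*(\varepsilon)$. The resulting deviation at time $\gamma$ tends to zero with $\varepsilon$. It can therefore be removed by an additional control on $\mathcal T$ of norm less than $m-m'$. This reaches $u^1$ in time $t^*-\varepsilon$, a contradiction.

Hence $\|f^*(\tau)\|_V=m$ a.e., and strict convexity of $V$ gives uniqueness. By Lemma 2.2, $f_n^*\to f^*$ weakly in $L^2$. Moreover,

$$\|f_n^*\|_2^2\le m^2t_n^*\to m^2t^*=\|f^*\|_2^2 .$$

The convergence is thus strong in $L^2$. It holds in every $L^r$, $r<\infty$, because the controls and their supports are uniformly bounded. #

## 5. APPLICATIONS TO STANDARD SCHEMES

We now show that a negative sign in (2.7) destroys these properties. This happens even if the whole boundary is controlled and unlimited time is allowed.

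**Theorem 5.1.** *Suppose that $\alpha<1/12$, or that $d\ge2$ and $\beta>1/12$. There is $c>0$ such that the following holds for all $t,m>0$. Some regular target $u^1$ is reachable from $u^0=0$ in time $t$ with $\|f\|_\infty<m$, whereas for infinitely many $n$*

$$L_ng=R_nu^1\quad\Longrightarrow\quad\|g\|_r\ge e^{cn}\qquad(2\le r\le\infty).$$

*In particular, $t^*(m)\le t$, but $t_n^*(m)=\infty$ for infinitely many $n$. If $d\ge2$ and $\beta>1/12$, the target can be chosen as a steady state in $C^\infty(\overline\Omega)$.*

Proof. We shall construct linear functionals $\Lambda_n$ on $E_n$ and controls $g^n=e^{-qs/h^2}e_{k'}$, with $\operatorname{Re}q=0$ and $|k'|\le Cn$, such that for large $n$

$$|\Lambda_nR_nLg^n|\ge c_1>0,\qquad |\Lambda_nL_ng|\le e^{-2cn}\|g\|_r\quad\text{for all }g.\tag{5.1}$$

*Step 1: a frequency with $\operatorname{Re}p<0$.* By (2.7) there are small $q=i\tau$ and $\xi^0\in(0,\pi)^{d-1}$ with $\operatorname{Re}p<0$. If $d\ge2$ and $\beta>1/12$, we take $q=0$. Let $\kappa_0$ and $\delta_0$ be the corresponding values in (2.4). Then $\operatorname{Re}\kappa_0>0$, so $\delta_0\notin[-4,0]$.

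From now on regard $\delta$ as a free complex variable. For $\xi$ near $\xi^0$,

$$p(\delta,\xi)=\omega\,\frac{\sigma_1\delta-\sigma_0}{1+\alpha\delta},\qquad \sigma_1=\sigma_1(\xi)>0,$$

where $\sigma_0=\sigma_0(\xi)$ is positive if $d\ge2$ and zero if $d=1$. The set $\{\operatorname{Re}p<0\}$ is the open disc with diameter $(-1/\alpha,\sigma_0/\sigma_1)$, or a half-plane if $\alpha=0$.

We can thus choose a closed disc $\mathcal B$, not containing $-1/\alpha$, whose interior contains $[-4,0)$ and $\delta_0$, and a compact neighbourhood $\mathcal N$ of $\xi^0$, such that

$$\operatorname{Re}p\le0\quad\text{on }\mathcal B\times\mathcal N.\tag{5.2}$$

*Step 2: the functionals.* For $\delta\notin[-4,0]$ define $\rho=\rho(\delta)$ by $\delta=(1-\rho)^2/\rho$, $|\rho|<1$. The closure $\mathcal K$ of $\{\rho(\delta):\delta\notin\mathcal B\}$ is a closed Jordan domain. It does not contain $\rho_0=e^{-\kappa_0}$. By Runge's theorem there is a polynomial $P(\rho)=(1-\rho)^2P_1(\rho)$ with

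$$P(\rho_0)=1,\qquad |P|\le1/4\ \text{ on }\mathcal K .$$

Let $M\ge1$ bound the sum of the moduli of the coefficients of each of $P$ and $P_1$.

Put $x^0=(-\mu(\xi_i^0))_{i\ge2}$, and let $W(x)$ be a high power of $1-|x-x^0|^2/(16d)$. Then $W(x^0)=1$ and $0\le W\le1$ on $[-4,0]^{d-1}$. If the power is high enough, $W\le1/(4M)$ at all points corresponding to $\xi\in[0,\pi]^{d-1}\setminus\mathcal N$. For $d=1$ take $W=1$.

Choose $k'$ with $\xi^n=\pi hk'=\xi^0+O(h)$. For $i\ge2$ choose $j_i^*\in\{\lfloor n/2\rfloor,\lfloor n/2\rfloor+1\}$ with $|\sin(j_i^*\xi_i^n)|\ge\frac12\sin\xi_i^n$.

Identify $u\in E_n$ with the vector $y_j=h^{-d}(u,\varphi_j)_n$. Let $T$ be the second difference matrix on $\{1,\dots,n-1\}$ with zero boundary values, and let $T_i$ be its action in direction $i$. Put $\ell=\lfloor\varepsilon n\rfloor$, where $\varepsilon>0$ will be fixed last. Define

$$\sum_jz_j\rho^j=\rho P(\rho)^\ell,\qquad \Lambda_nu=\sum_{j_1}z_{j_1}\big(W(T_2,\dots,T_d)^\ell y\big)_{(j_1,j^*)}.$$

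For small $\varepsilon$ and large $n$, this involves only indices with $j_1\le n/4$ and $|j_i-n/2|\le n/4$ for $i\ge2$. Moreover $z=T^\ell z'$, where $\sum_jz_j'\rho^j=\rho^{\ell+1}P_1(\rho)^\ell$. Both $z$ and $z'$ have Euclidean norm at most $M^\ell$.

*Step 3: the discrete input.* On the vectors $y$, the operator $h^2A_n$ acts as $(\mathcal A/\mathcal M)(T_1,\dots,T_d)$. On $[-4,0]^d$ we have

$$\mathcal A/\mathcal M\le c_2\delta_1,\qquad c_2=(1-4\beta)^{d-1}.\tag{5.3}$$

Let $G(s)=h^2S_n(h^2s)B_n$, and let $f$ be a discrete sine mode of frequency $\xi$ on $\Gamma_1$. By (2.2), the vector of $G(s)f$ is

$$(\sigma_1+\alpha\sigma_0)\,\big[e^{sp(T,\xi)}(1+\alpha T)^{-1}\mathbf e\big]\otimes f,\qquad \mathbf e=(1,0,\dots,0).\tag{5.4}$$

The coefficients $\sigma_0,\sigma_1$ are bounded uniformly in $\xi$. The same formula, rotated or reflected, holds on the other faces. We evaluate it by Cauchy's formula, using

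$$\big((\delta-T)^{-1}\mathbf e\big)_j=\frac{\rho^j-\rho^{2n-j}}{1-\rho^{2n}},\qquad z\cdot(\delta-T)^{-1}\mathbf e=\frac{\rho P(\rho)^\ell-\rho^{2n-1}P(1/\rho)^\ell}{1-\rho^{2n}}.\tag{5.5}$$

*Step 4: the second inequality in (5.1).* Write $\lesssim$ for an inequality up to a factor $Cn^C$. Up to such factors it suffices to estimate $\Lambda_nG(s)f$ for a normalized sine mode $f$ on one face. Put $s_0=4M/c_2$.

For $s\ge s_0\ell$, the relation $z=T^\ell z'$, (5.3) and the spectral theorem give

$$|\Lambda_nG(s)f|\lesssim M^\ell\sup_{x\ge0}x^\ell e^{-c_2sx}\le4^{-\ell}(s_0\ell/s)^\ell .$$

For $s\le s_0\ell$ we show that $|\Lambda_nG(s)f|\lesssim2^{-\ell}$. There are three cases.

(a) The face is not $\Gamma_1$. Use a fixed circle that surrounds $[-4,0]$ and leaves $-1/\alpha$ outside. On it, $|\rho|\le\rho_1<1$ and $|p|\le C$. The indices entering $\Lambda_n$ have distance at least $n/4$ from the face. By (5.5) we obtain the bound $M^\ell e^{Cs_0\ell}\rho_1^{n/4}$, which is at most $2^{-\ell}$ for small $\varepsilon$.

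(b) The face is $\Gamma_1$ and $\xi\notin\mathcal N$. Since $e^{sp(T,\xi)}$ is a contraction, the choice of $W$ gives the bound $M^\ell(4M)^{-\ell}$.

(c) The face is $\Gamma_1$ and $\xi\in\mathcal N$. By (5.2) there is a fixed circle, slightly larger than $\partial\mathcal B$ and leaving $-1/\alpha$ outside, on which $\operatorname{Re}p\le(\log2)/s_0$ for all $\xi\in\mathcal N$. On this circle $|e^{sp}|\le2^\ell$, $\rho\in\mathcal K$, and $|\rho|$ stays away from $0$ and $1$. For small $\varepsilon$ the second expression in (5.5) is therefore $O(4^{-\ell})$, which gives the claim.

Thus $\|\Lambda_nG(\cdot)\|\lesssim2^{-\ell}$ in both $L^1(0,\infty)$ and $L^\infty(0,\infty)$. Hölder's inequality yields the second inequality in (5.1).

*Step 5: the target.* For $g^n$ we have $\rho=e^{-\kappa}=\rho_0+O(h)$. By (2.5), $\Lambda_nR_nLg^n$ is the product of the second expression in (5.5), of $W(x^0+O(h))^\ell$, and of factors bounded away from zero. Both $P(\rho)^\ell$ and $W(x^0+O(h))^\ell$ have the form $(1+O(h))^\ell$, so they are bounded away from zero too. For small $\varepsilon$, the term $\rho^{2n-1}P(1/\rho)^\ell$ tends to zero. This proves the first inequality in (5.1).

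It follows that the continuous functionals $g\mapsto e^{cn}\Lambda_nR_nLg$ are not equicontinuous on the Banach space of bounded continuous controls. By the Banach–Steinhaus theorem they are unbounded at some $g$, which we may take real. A sufficiently small multiple $u^1$ of $Lg$ has the required properties, by (4.2) and (5.1).

If $q=0$, use instead the Fréchet space of time-independent data on $\Gamma_1$ with rapidly decreasing sine coefficients. Each seminorm of $g^n$ grows only polynomially in $n$, so the same argument applies. It yields $Lg=Dg\in C^\infty(\overline\Omega)$. #

For $\alpha=0$, the same proof applies if targets are sampled at the interior nodes, since this only removes a nonzero factor from (2.5).

For the four standard schemes, Theorems 3.4 and 5.1 decide whether uniform exact controllability holds on the reachable space:

| Scheme | $(\alpha,\beta)$ | $d=1$ | $d\ge2$ |
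|---|---|---|---|
| Finite differences | $(0,0)$ | no | no |
| Lumped mass, exact stiffness | $(0,1/6)$ | no | no |
| Galerkin method | $(1/6,1/6)$ | yes | no |
| Exact mass, trapezoidal stiffness | $(1/6,0)$ | yes | yes |

In particular, take $d=1$ with control at both ends, and combine Theorem 4.1 with [11]. A state extends to an element of the Bergman space of the square if and only if the linear Galerkin method reaches its $L^2$ projections in a fixed time, on all sufficiently fine uniform grids, with controls bounded in $L^2$.
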